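# Rank Bounds for Barrier Certificates of Stochastic Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how a safety barrier certificate of a stochastic hybrid system must depend on the counter that records the time since the last jump. Lavaei, Soudjani and Frazzoli use one product of a function of the counter and a function of the state. We ask how many such products are needed, and call this number the *rank*. We first construct planar linear systems, jumping every $q$ samples, for which an unrestricted certificate bounds the risk by $2\varepsilon$, while certifying even $1-4\varepsilon$ takes rank $\Omega_\varepsilon(q)$ without noise and $\Omega_\varepsilon(\sqrt q)$ with Brownian or Poisson noise of unit intensity. We then consider counter-independent controllers under which the one-step and two-step laws of the sampled flow share mass $\theta$. Over a bounded number of jump periods, every certificate with risk bound at most $1/2$ can be replaced by one of rank $O(\varepsilon^{-1}\sqrt{q/\theta})$, at an additive loss $\varepsilon$. In this setting, for fixed $\varepsilon\le1/10$ and all $\theta\le1/4$, the worst-case rank is $\Theta(\min\{q,\sqrt{q/\theta}\})$. A nonlinear case study attains the order $\sqrt q$ with a square initial set and a half-space as the unsafe set.

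## 1. Introduction

Stochastic hybrid systems (SHSs) combine a noisy continuous flow with instantaneous jumps. When the jumps obey dwell-time constraints, the same state can be harmless early in a flow interval and dangerous later. A proof of safety must then take account of the time since the last jump, and the size of the proof may grow with the dwell time.

Barrier certificates prove safety through supermartingale inequalities [2, 3]. Lavaei, Soudjani and Frazzoli [1] attach a counter $z$ to the state $x$ and introduce *augmented control barrier certificates* (ACBCs) $\mathcal B(x,z)$. Their construction has the form $\beta(z)\bar{\mathcal B}(x)$, and the approach is extended to networks in [4]. Richer dependence on a clock is common in stability analysis, where piecewise-linear and polynomial templates are used [5, 6]. For finite-horizon safety, one barrier function per time step gives much better bounds in experiments [7], and polynomial certificates are complete for uniformly elliptic diffusions under boundary regularity and a strict margin [8]. Templates of these kinds are all sums

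$$\mathcal B(x,z)=\sum_{i=1}^{r}\beta_i(z)\,\bar{\mathcal B}_i(x). \tag{1.1}$$

If the counter takes $q+1$ values, then $r=q+1$ is no restriction. To our knowledge, it was not known how far $r$ can be reduced.

Our main contribution is to determine the worst-case order of $r$ for periodic jumps. We first prove a lower bound. In our examples a certificate with too few terms is almost useless, although an unrestricted one shows that the system is almost surely safe up to a small error. The functions $\bar{\mathcal B}_i$ may be arbitrary Borel functions, so raising their polynomial degree, the remedy for conservatism suggested in [1], cannot help. We then prove an upper bound for counter-independent controllers, under an overlap condition on the flow. For fixed accuracy, risk bounds at most $1/2$, and a bounded number of jump periods, the two bounds agree up to constants in both the dwell time and the overlap (Corollary 5.6). The upper bound also covers ranges of dwell times and longer horizons, where we do not claim that it is optimal.

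The closest lower bounds that we know concern deterministic stability. Ahmadi and Jungers [9] show that Lyapunov functions of switched linear systems can need arbitrarily high degree or arbitrarily many pieces. Zhao, Zhao and Gan [10] prove exponential degree bounds for polynomial vector fields. They use symbolic itineraries and time reversal, two devices that also appear in our case study. Our results differ in two respects. First, [9, 10] limit complexity in the state, whereas we leave it free and count only the dependence on the counter. Second, the noise determines our answer, lowering it from $q$ to $\sqrt q$. Low-rank models are also used to approximate finite-horizon value functions [11], but such approximations need not satisfy the barrier inequalities.

## 2. Stochastic Hybrid Systems

### 2.1. Notation and Preliminaries

All sets and functions are Borel. We write $\|\cdot\|$ for the supremum norm and its induced operator norm, $\mathbf 1_A$ for an indicator, and $a_+=\max\{a,0\}$. A Markov kernel acts on functions by $Pf(x)=\int f(y)P(x,dy)$, and inequalities between functions are pointwise. For a map $\varphi$, the symbol $\varphi^k$ denotes its $k$-th iterate. The letter $C$ denotes absolute constants that may change from line to line. Throughout, $0<\varepsilon\le 1/10$.

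### 2.2. Stochastic Hybrid Systems

We use the model of [1].

**Definition 2.1.** An SHS $\Sigma$ on $\mathbb R^n$ with input set $U$ evolves by

$$dx=f_1(x,\nu)\,dt+\sigma(x)\,dW_t+\rho(x)\,dN_t$$

between jumps, and by $x(t)=f_2(x(t^-),\bar\nu,\varsigma)$ at jumps. Here $W$ is a Brownian motion, $N$ is a vector of independent Poisson processes, and $\varsigma$ is an i.i.d. sequence. These noises are mutually independent, and the coefficients are globally Lipschitz. The time between consecutive jumps lies in $\{q_1\tau,\dots,q_2\tau\}$, where $\tau>0$ and $1\le q_1\le q_2$ are integers. Jumps are *periodic* if $q_1=q_2=q$.

We fix feedback laws $\nu(x)$ and $\bar\nu(x)$, the first of which is sampled and held for time $\tau$. Like the controllers computed in [1], they do not depend on the counter. We denote by $P$ the closed-loop kernel of one sampling period of the flow, and by $J$ the kernel of a jump.

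### 2.3. Augmented Stochastic Hybrid Systems

**Definition 2.2** ([1])**.** The augmented system has states $(x,z)\in\mathbb R^n\times\{0,\dots,q_2\}$ and two kinds of transition:

- *Flow*, allowed if $z<q_2$: $x'\sim P(x,\cdot)$ and $z'=z+1$.
- *Jump*, allowed if $z\ge q_1$: $x'\sim J(x,\cdot)$ and $z'=0$.

A horizon $T$ counts transitions of this system. Safety refers to the states visited at these transitions.

## 3. Augmented Control Barrier Certificates

Let $X_0,X_u\subseteq\mathbb R^n$ be the initial and unsafe sets. The following is Definition 3.1 of [1] for the closed loop, with the unsafe level scaled to one.

**Definition 3.1.** A function $\mathcal B\ge0$, with sections $\mathcal B_z=\mathcal B(\cdot,z)$, is an ACBC with constants $0\le\alpha<1$, $0<\kappa\le1$ and $\gamma\ge0$ if, for $\varphi(b)=\kappa b+\gamma$,

$$\mathcal B_0\le\alpha\ \text{ on }X_0,\qquad \mathcal B_z\ge \mathbf 1_{X_u}\quad(0\le z\le q_2), \tag{3.1}$$

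$$P\mathcal B_{z+1}\le\varphi(\mathcal B_z)\quad(0\le z<q_2), \tag{3.2}$$

$$J\mathcal B_0\le\varphi(\mathcal B_z)\quad(q_1\le z\le q_2). \tag{3.3}$$

By Kushner's inequality [2], in the form of [1, Theorem 3.3], the probability of reaching $X_u$ from $X_0\times\{0\}$ within $T$ transitions is at most $1-(1-\alpha)(1-\gamma)^T$ if $\kappa+\gamma\le1$, and at most $\varphi^T(\alpha)$ otherwise. In the first case, raising $\kappa$ to $1-\gamma$ preserves both the certificate and the bound. We therefore always assume $\kappa+\gamma\ge1$, so that the certified risk is

$$\delta_T(\mathcal B)=\varphi^T(\alpha).$$

Then $\varphi(b)\ge b$ on $[0,1]$. In particular, $\delta_T$ is nondecreasing in $T$, and $\varphi^k(1)\ge1$ for all $k$.

**Remark 3.2.** In [1] one requires $\kappa<1$. A bounded certificate with $\kappa=1$ also admits the constants $\kappa=1-s$ and $\gamma+s\max\{1,\|\mathcal B\|\}$, and the resulting risk bound converges to the original one as $s\downarrow0$. All certificates that we construct are bounded and meet their stated risk bounds with slack. Our theorems therefore hold under either convention.

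We measure the dependence on the counter in two ways.

**Definition 3.3.** The *rank* of $\mathcal B$ is the dimension of $\operatorname{span}\{\mathcal B_0,\dots,\mathcal B_{q_2}\}$, which is the least $r$ in (1.1). The *counter dimension* $\operatorname{cdim}\mathcal B$ is the largest $d$ for which there are distinct counters $z_1,\dots,z_d$ and thresholds $t_1,\dots,t_d$ such that every subset of $\{1,\dots,d\}$ equals $\{i:\mathcal B(x,z_i)<t_i\}$ for some $x$.

The counter dimension is Pollard's pseudo-dimension [12] of the family $\{\mathcal B(x,\cdot)\}_x$. It satisfies the standard inequality

$$\operatorname{cdim}\mathcal B\le\operatorname{rank}\mathcal B. \tag{3.4}$$

Indeed, if $d$ exceeds the rank, some $c\ne0$ makes $\sum_i c_i(\mathcal B(x,z_i)-t_i)$ independent of $x$. The subset $\{i:c_i<0\}$ makes this sum nonnegative, and the subset $\{i:c_i>0\}$ makes it nonpositive. At least one of these inequalities is strict, which is a contradiction.

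## 4. Lower Bounds on the Rank of ACBC

A certificate must be small, on average, where the system is likely to be. It must be large where failure is likely to follow. The next lemma applies when the same states fall under the first description at some counters and under the second at the others, in every possible pattern.

**Lemma 4.1.** Let $q_1=q_2=q\le T_0$, and let $z_0,\dots,z_{m-1}$ be distinct counters, with $m\ge1$. Suppose that for each $S\subseteq\{0,\dots,m-1\}$ there is a probability measure $\mu_S$ on $\mathbb R^n$ with the following properties.

(a) For each $j\in S$, some probability measure $\pi$ on $X_0$ satisfies $\mu_S\le\frac{1+\varepsilon}{1-\varepsilon}\,\pi P^{z_j}$.

(b) For each $j\notin S$ and $\mu_S$-almost every $x$, the system started at $(x,z_j)$ is in $X_u$ after $T_0-z_j$ transitions with probability at least $1-\varepsilon$.

Then, for $T\ge T_0$, every ACBC with $\delta_T(\mathcal B)\le1-4\varepsilon$ has $\operatorname{cdim}\mathcal B\ge\varepsilon^2m/36$.

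*Proof.* Put $Y_j=\varphi^{T_0-z_j}(\mathcal B_{z_j})\ge0$ and $A(x)=\{j:Y_j(x)<1-\varepsilon\}$. Since $\varphi$ is strictly increasing, $A(x)=\{j:\mathcal B(x,z_j)<t_j\}$ for thresholds $t_j$ that do not depend on $x$.

Fix $S$. For $j\notin S$, iterating (3.2)–(3.3) and using (b) gives $Y_j\ge1-\varepsilon$ almost everywhere with respect to $\mu_S$. Thus $A(x)\subseteq S$ almost everywhere. For $j\in S$, property (a) and (3.1)–(3.2) give

$$\int Y_j\,d\mu_S\le\frac{1+\varepsilon}{1-\varepsilon}\,\varphi^{T_0}(\alpha)\le\frac{(1+\varepsilon)(1-4\varepsilon)}{1-\varepsilon}\le(1-\varepsilon)^2 .$$

By Markov's inequality, $j\in A(x)$ with $\mu_S$-probability at least $\varepsilon$. Hence some $x$ satisfies

$$A(x)\subseteq S,\qquad |A(x)|\ge\varepsilon|S|. \tag{4.1}$$

At least $2^{m-1}$ sets $S$ have $|S|\ge m/2$. A fixed set of size at least $\varepsilon m/2$ is contained in at most $2^{m-\varepsilon m/2}$ of them. The family $\{A(x):x\in\mathbb R^n\}$ therefore has at least $2^{\varepsilon m/2-1}$ members.

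Let $d\le\operatorname{cdim}\mathcal B$ be its VC dimension. By (4.1), the family contains the empty set and a nonempty set, so $d\ge1$. The Sauer–Shelah lemma [13] states that a family of VC dimension $d$ on $m$ points has at most $\sum_{i\le d}\binom mi\le(em/d)^d$ members. Since $\log_2(ey)\le2\sqrt y$ for $y\ge1$, we obtain

$$\varepsilon m/2\le1+2\sqrt{dm}\le3\sqrt{dm},$$

which is the claim. ∎

We apply the lemma to a vehicle with position $p$ and speed $v$, which is stopped by the first jump:

$$dp=v\,(dt+\sigma\,dW_t+dN_t),\qquad dv=0,\qquad f_2(p,v)=(p,0). \tag{4.2}$$

Here $\tau=1$, $\sigma\ge0$ is constant, and $N$ has rate $\lambda\ge0$. All coefficients are linear, and there is no input.

**Theorem 4.2.** Consider (4.2) with $q_1=q_2=q$, and put $s=\sqrt{\sigma^2+\lambda}$. There are sets $X_0$ and $X_u$, each a finite union of segments depending on $q,\sigma,\lambda,\varepsilon$, such that for every $T\ge q+1$:

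(i) some ACBC has $\delta_T\le2\varepsilon$;

(ii) every ACBC with $\delta_T(\mathcal B)\le1-4\varepsilon$ satisfies

$$\operatorname{rank}\mathcal B\ \ge\ \operatorname{cdim}\mathcal B\ \ge\ \frac{\varepsilon^{7/2}}{108}\cdot\frac{q}{1+s\sqrt q}.$$

*Proof.* When $v=1$, the displacement over $z$ samples is $\xi_z=z+\sigma W_z+N_z$. It has mean $az$, where $a=1+\lambda$, and variance $s^2z$. Set

$$w=\frac{1+s\sqrt q}{\sqrt\varepsilon},\quad R=\frac w\varepsilon,\quad \ell=\lceil2R+3w\rceil\le\frac{3w}\varepsilon,\quad m=\lfloor q/\ell\rfloor+1,\quad z_j=j\ell .$$

Chebyshev's inequality gives

$$\Pr(|\xi_z-az|\ge w)\le\varepsilon\qquad(z\le q). \tag{4.3}$$

Number the subsets of $\{0,\dots,m-1\}$, and put $c_S=ima\ell$ if $S$ is the $i$-th one. Let $I_{S,j}$ be the closed interval with center $c_S-az_j$ and radius $R+w$. The centers are distinct multiples of $a\ell$, so any two of these intervals are at distance at least $w$. Define

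$$X_0=\bigcup_S\bigcup_{j\in S}I_{S,j}\times\{1\},\qquad X_u=\bigcup_S\bigcup_{j\notin S}(I_{S,j}+aq)\times\{0\}.$$

The state is frozen after the first jump. Hence a trajectory from $X_0$ reaches $X_u$ only if $|\xi_q-aq|\ge w$. Let $\mathcal B(x,z)$ be the probability of ever reaching $X_u$ from $(x,z)$. As $X_u$ is absorbing, this is an ACBC with $\alpha=\varepsilon$, $\kappa=1$ and $\gamma=0$. This proves (i).

For (ii), let $\mu_S$ be uniform on $[c_S-R,c_S+R]\times\{1\}$, and let $T_0=q+1$. If $j\in S$, start uniformly on $I_{S,j}\times\{1\}$. After $z_j$ steps, the position has density

$$\frac{\Pr(p-\xi_{z_j}\in I_{S,j})}{2(R+w)}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac1{2R}\qquad\text{for }|p-c_S|\le R,$$

by (4.3). This is property (a). If $j\notin S$ and $|p-c_S|\le R$, then (4.3) shows that $p+\xi_{q-z_j}\in I_{S,j}+aq$ with probability at least $1-\varepsilon$. This is property (b). Lemma 4.1 and $m\ge q/\ell$ finish the proof. ∎

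**Remark 4.3.** The products $\beta(z)\bar{\mathcal B}(x)$ of [1, Theorem 4.3] have rank one. A polynomial of degree $D$ in $z$, or a continuous piecewise-linear function of $z$ with $D$ fixed pieces, has rank at most $D+1$. Theorem 4.2 therefore bounds $D$ from below.

The counter dimension also covers nonlinear templates. By (3.4) and the Sauer–Shelah lemma, one product realizes at most $d+1$ threshold patterns on $d$ counters. A maximum or minimum of $r$ products then realizes at most $(d+1)^r$. To reach counter dimension $d\ge1$, it needs $r\ge d/\log_2(d+1)$.

The sets in Theorem 4.2 have many components. Section 6 shows that the order $\sqrt q$ also occurs with convex sets.

## 5. Construction of Low-Rank ACBC

We now show that noise prevents substantially worse examples. The relevant property is that one sampling period of the flow cannot be perfectly distinguished from two.

**Assumption 1.** There is $\theta\in(0,1]$ such that, for each $x\notin X_u$, some probability measure $m_x$ satisfies $P(x,\cdot)\ge\theta m_x$ and $P^2(x,\cdot)\ge\theta m_x$. Equivalently, $P(x,A)+P^2(x,A^c)\ge\theta$ for all such $x$ and all sets $A$.

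This assumption puts no condition on the jump map and requires no stability or mixing.

**Lemma 5.1.** Assumption 1 holds, with $\theta$ independent of $q_1$ and $q_2$, in each of the following cases:

(a) $f_1=0$ and $\sigma=0$;

(b) $\sigma$ is a constant invertible matrix and $f_1$ is bounded on $D\times U$, where $D$ is the unit neighborhood of $\mathbb R^n\setminus X_u$.

*Proof.* Let $\lambda$ be the total Poisson rate. In case (a), both laws give the point $x$ mass at least $e^{-2\lambda\tau}$.

In case (b), let $b$ bound the Euclidean norm of $\sigma^{-1}f_1$ on $D\times U$. Let $G_k(A)$ be the probability that $x+\sigma W$ stays in the open unit ball around $x$ until time $k\tau$ and ends in $A$. Discard the paths that contain a Poisson event. Girsanov's theorem, with the drift stopped on leaving the ball, and the Cauchy–Schwarz inequality give

$$P^k(x,A)\ge e^{-k(\lambda+b^2)\tau}G_k(A)^2\qquad(k=1,2).$$

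Both $G_1$ and $G_2$ have positive densities on the ball. Hence $G_1(A)+G_2(A^c)\ge\theta_0>0$ for all $A$, and $\theta_0$ is independent of $x$ by translation invariance. Take $\theta=\frac12\theta_0^2e^{-2(\lambda+b^2)\tau}$. ∎

The next lemma shows that finite-horizon optimal stopping values change slowly with the horizon. It is a quantitative, nonlinear relative of the zero–two law of Ornstein and Sucheston [14]. The rate $k^{-1/2}$ is known for averaged nonexpansive iterations [15]. Our recursion is not assumed to be averaged, and we use a variance estimate instead.

**Lemma 5.2.** Let Assumption 1 hold. Let $\varphi(b)=\kappa b+\gamma$, with $0<1-\gamma\le\kappa\le1$ and $(1-\gamma)^M\ge1/2$. Let $\mathbf 1_{X_u}\le h\le u_0\le1$, and define

$$u_{k+1}=\max\{h,\varphi^{-1}(Pu_k)\}. \tag{5.1}$$

Then $\|u_{k+1}-u_k\|\le22/\sqrt{\theta k}$ for $1\le k<M$.

*Proof.* We have $h\le u_k\le1$, $\kappa^{-M}\le2$ and $\gamma M\le1$. For $k\ge1$, put

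$$a_k=u_k-Pu_{k-1},\qquad v_k=P(u_{k-1}^2)-(Pu_{k-1})^2,\qquad w_k=Pv_k+2v_{k+1}+2P|a_k| .$$

Since $Pu_{k-1}\le\varphi(u_k)\le u_k+\gamma$, we have $|a_k|\le a_k+2\gamma$. Also $|a_k|\le1$, and $v_k\le P(u_{k-1}^2)-u_k^2+2|a_k|$. Telescoping gives, for $k\le M$,

$$\sum_{t=0}^{k-1}P^t|a_{k-t}|\le3,\qquad\sum_{t=0}^{k-1}P^tv_{k-t}\le7 .$$

It follows that $\sum_{t=0}^{k-1}P^tw_{k-t}\le7+14+6=27$ for $k<M$.

The variance of $u_{k-1}$ under $P(x,\cdot)$ is $v_k(x)$. Its variance under $P^2(x,\cdot)$ is

$$Pv_k(x)+\operatorname{Var}_{P(x,\cdot)}(u_k-a_k)\le w_k(x).$$

If a probability measure $\pi$ dominates $\theta m_x$, then Jensen's inequality gives $|m_xf-\pi f|^2\le\operatorname{Var}_\pi(f)/\theta$. Applying this to both laws yields

$$|P^2u_{k-1}-Pu_{k-1}|\le\theta^{-1/2}\big(\sqrt{v_k}+\sqrt{w_k}\big)\quad\text{outside }X_u .$$

Let $d_k=u_{k+1}-u_k$, which vanishes on $X_u$. By (5.1), $|d_k|\le\kappa^{-1}|Pd_{k-1}|$. Moreover, $Pd_{k-1}=Pa_k+P^2u_{k-1}-Pu_{k-1}$. Thus, for every $0\le t<k$,

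$$|d_k|\le\kappa^{-t}P^t|d_{k-t}|\le2P^t\Big(P|a_{k-t}|+\theta^{-1/2}\big(\sqrt{v_{k-t}}+\sqrt{w_{k-t}}\big)\Big).$$

Averaging over $t$ and using Jensen's inequality again, we conclude that

$$|d_k|\le\frac6k+\frac{2(\sqrt7+\sqrt{27})}{\sqrt{\theta k}}\le\frac{22}{\sqrt{\theta k}}.\qquad∎$$

A uniform approximation of the $u_k$ is not enough, because a violation of (3.2) is paid for at every step. We need to control the sum of the violations.

**Definition 5.3.** A *$\zeta$-compression* of $u_0,\dots,u_L$ is a sequence $\tilde u_0,\dots,\tilde u_L$ of convex combinations of these functions, with constant coefficients, such that $\tilde u_0=u_0$, $\tilde u_L=u_L$ and

$$\sum_{k=0}^{L-1}\big\|\big(P\tilde u_k-\varphi(\tilde u_{k+1})\big)_+\big\|\le\zeta .$$

The terms of this sum are its *defects*. Its *dimension* is that of its span.

We obtain compressions by averaging shifted copies of the sequence. Averages of supersolutions remain supersolutions, a principle familiar from Krylov's error estimates for Bellman equations [16]. The weights are those of the classical Fejér–Korovkin kernel.

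**Lemma 5.4.** Let $0<\zeta\le1$.

(a) Suppose that bounded functions satisfy $Pu_k\le\varphi(u_{k+1})$ and $\|u_{k+1}-u_k\|\le\Lambda$ for $0\le k<L$. Then they have a $\zeta$-compression of dimension at most $3+8\Lambda L/\zeta$.

(b) For $M\ge1$, the sequence $u_0,\dots,u_M$ of Lemma 5.2 has a $\zeta$-compression of dimension at most $C\zeta^{-1}\sqrt{M/\theta}$.

*Proof.* (a) Let $d=\lfloor8\Lambda L/\zeta\rfloor$. If $d\ge L$, keep the sequence. Otherwise, extend it to an even, $2L$-periodic sequence. Put $s_l=\sin\frac{(l+1)\pi}{d+2}$, and define probability weights by

$$\omega_j\ \propto\ \Big|\sum_{l=0}^ds_le^{\mathrm i\pi lj/L}\Big|^2\qquad(-L<j\le L).$$

Since $d+1<2L$, discrete orthogonality and the identity $s_{l-1}+s_{l+1}=2s_l\cos\frac\pi{d+2}$ give $\sum_j\omega_j\cos\frac{\pi j}L=\cos\frac\pi{d+2}$. Equivalently,

$$\sum_j\omega_j\sin^2\frac{\pi j}{2L}=\sin^2\frac\pi{2(d+2)}.$$

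Using $|j|/L\le|\sin\frac{\pi j}{2L}|$ and the Cauchy–Schwarz inequality, we obtain

$$\Delta:=\sum_j\omega_j|j|\le\frac{2L}{d+2}.$$

Let $\bar u_k=\sum_j\omega_ju_{k+j}$. This is a cosine polynomial of degree at most $d$ in $\pi k/L$, so the $\bar u_k$ span at most $d+1$ dimensions. Also $\|\bar u_k-u_k\|\le\Lambda\Delta$.

The extended sequence has no defect on the steps where it runs forward. On the other steps its defect is at most $2\Lambda$, because

$$Pu_{l+1}\le Pu_l+\Lambda\le\varphi(u_{l+1})+\Lambda\le\varphi(u_l)+2\Lambda\qquad(0\le l<L).$$

For each $j$, at most $|j|$ of the indices $k+j$ with $0\le k<L$ lie outside $\{0,\dots,L-1\}$. As $\varphi$ is affine, the defects of $\bar u_0,\dots,\bar u_L$ sum to at most $2\Lambda\Delta$. Restoring the two endpoints adds at most two dimensions and at most $2\Lambda\Delta$ to this sum. Finally, $4\Lambda\Delta\le\zeta$.

(b) Keep $u_0$ and $u_1$. For each $i\ge0$ with $2^i<M$, apply (a) on the block $[2^i,\min\{2^{i+1},M\}]$ with tolerance $\zeta_i=\frac\zeta7(2^i/M)^{1/4}$. These tolerances sum to at most $\zeta$. By Lemma 5.2, $\Lambda L\le22\sqrt{2^i/\theta}$ on this block, so its dimension is at most $3+C\zeta^{-1}\theta^{-1/2}(2^iM)^{1/4}$. Adjacent blocks share their endpoints and can be concatenated. Summing the dimensions proves the claim. ∎

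We can now state the main result of this section.

**Theorem 5.5.** Let Assumption 1 hold, let $T\ge q_2$, and let $\mathcal B$ be an ACBC with $\delta_T(\mathcal B)\le1/2$. The same closed loop has bounded ACBCs $\mathcal B'$ and $\mathcal B''$ with the following properties.

(i) $\delta_T(\mathcal B')<\delta_T(\mathcal B)+\varepsilon$, and

$$\operatorname{rank}\mathcal B'\le C\,\frac{T}{\varepsilon q_1}\sqrt{\frac{q_2}\theta}.$$

(ii) $\delta_T(\mathcal B'')<\delta_{T+q_1}(\mathcal B)+\varepsilon\le2\delta_T(\mathcal B)+\varepsilon$, and

$$\operatorname{rank}\mathcal B''\le C\sqrt{\frac{q_1\log(2T/\varepsilon)}\theta}+C\,\frac T{\varepsilon q_2}\sqrt{\frac{q_2-q_1}\theta}\,\log\frac{2q_2}{q_1}.$$

*Proof.* Put $g=\varepsilon/(5T)$. We have $\gamma\le\delta_T(\mathcal B)\le1/2$. Since $\kappa\ge1-\gamma$, we also have $(1-\gamma)^T\ge1-\delta_T(\mathcal B)\ge1/2$. In particular, $1-\kappa\le\gamma\le1/T$.

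*Step 1: reduction to (5.1).* Since $\varphi(1)\ge1$, we may replace $\mathcal B$ by $\min\{\mathcal B,1\}$. Let $h=\max\{\mathbf 1_{X_u},\varphi^{-1}(J\mathcal B_0)\}$. Define $V_{q_2}=h$ and

$$V_z=\begin{cases}\max\{h,\varphi^{-1}(PV_{z+1})\},&q_1\le z<q_2,\\ \max\{\mathbf 1_{X_u},\varphi^{-1}(PV_{z+1})\},&0\le z<q_1.\end{cases}$$

Backward induction gives $V_z\le\mathcal B_z$. Both sequences $V_{q_2},\dots,V_{q_1}$ and $V_{q_1},\dots,V_0$ satisfy the hypotheses of Lemma 5.2. Compressions below are taken in this order of decreasing counter.

*Step 2: removing defects.* Suppose that bounded functions $G_z$ satisfy (3.1) with an initial level $\alpha'\le1/2$, and satisfy (3.3). Suppose also that there are numbers $e_z\ge0$ with

$$PG_{z+1}\le\varphi(G_z)+e_z\quad(z<q_2),\qquad\sum_{y<z}e_y\le g\max\{z,q_1\}\quad(z\le q_2). \tag{5.2}$$

Put $c_z=g(q_1+z)-\sum_{y<z}e_y$. Then

$$0\le c_z\le2gT,\qquad c_{z+1}+e_z=c_z+g,\qquad c_z\ge c_0\ \text{ for }z\ge q_1 .$$

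As $(1-\kappa)c_z\le2g$, the functions $G_z+c_z$ form an ACBC with constants $\alpha'+gq_1$, $\kappa$ and $\gamma+3g$. Its risk bound is at most $\varphi^T(\alpha')+4gT<\varphi^T(\alpha')+\varepsilon$. Its rank exceeds that of $G$ by at most one.

*Step 3: counters $z\ge q_1$.* Let $M=q_2-q_1$. If $M=0$, set $G_{q_1}=V_{q_1}$. Otherwise, let $z^*=q_1+\lfloor M/2\rfloor\ge q_2/2$. On $[z^*,q_2]$, apply Lemma 5.4(b) to $V$ with tolerance $gq_2/8$.

Cover $[q_1,z^*]$ by the blocks $[s,\min\{2s,z^*\}]$, where $s=2^iq_1<z^*$. On each block, apply Lemma 5.4(a) with tolerance $gs/8$. Here Lemma 5.2 allows $\Lambda=22\sqrt{2/(\theta M)}$, and the block length $L$ satisfies

$$L/s\le\min\{1,M/q_1\}\le2M/q_2 .$$

Each of these compressions has dimension at most $C\sqrt{M/\theta}/(gq_2)$, and there are at most $1+\log_2(2q_2/q_1)$ of them.

We obtain functions $G_z\ge h$ for $z\ge q_1$, with $G_{q_1}=V_{q_1}$. For $M\ge1$, the dimension of their span is bounded by the second term in (ii). The blocks starting at some $s<z$ have total tolerance at most $gz/4$. The interval $[z^*,q_2]$ contributes defects before $z$ only if $z>z^*$, and its tolerance is then at most $gz/4$. Hence

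$$\sum_{q_1\le y<z}e_y\le gz/2. \tag{5.3}$$

*Step 4: proof of (i).* On $[0,q_1]$, let $G$ be the compression of $V$ given by Lemma 5.4(b) with tolerance $gq_1/2$. Together with (5.3), this gives (5.2). All $G_z$ dominate $\mathbf 1_{X_u}$, and $G_0=V_0\le\mathcal B_0$. For $z\ge q_1$,

$$JG_0\le J\mathcal B_0\le\varphi(h)\le\varphi(G_z).$$

Step 2 applies with $\alpha'=\alpha$. The rank bound follows from $\log(2q_2/q_1)\le q_2/q_1$.

*Step 5: proof of (ii).* We treat $[0,q_1]$ differently. Let $Kf=\mathbf 1_{X_u^c}Pf$, a contraction on the bounded functions that vanish on $X_u$. If $0\le f\le1$ is such a function, then $1-K^kf$ satisfies (5.1) with obstacle $\mathbf 1_{X_u}$ and with $\varphi$ the identity. Splitting a general $f$ into its positive and negative parts, Lemma 5.2 gives $\|(K-I)K^k\|\le44/\sqrt{\theta k}$.

Let $p=\lceil\log_2(4/g)\rceil$. For $k\ge p$, submultiplicativity yields

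$$\|(K-I)^pK^k\|\le\big\|(K-I)K^{\lfloor k/p\rfloor}\big\|^p\le\Big(63\sqrt{p/(\theta k)}\Big)^p .$$

Newton's forward difference formula therefore gives

$$\Big\|K^{k+j}-\sum_{i<p}\binom ji(K-I)^iK^k\Big\|\le\binom jp\Big(63\sqrt{\frac p{\theta k}}\Big)^p\le\Big(\frac{63\,e\,j}{\sqrt{\theta kp}}\Big)^p .$$

This is at most $2^{-p}\le g/4$ whenever $0\le j\le\sqrt{\theta kp}/350$.

Keep the powers below $p$ exactly, and cut the remaining exponents up to $q_1$ into consecutive blocks given by this range of $j$. Each block needs at most $p$ operators. From the start of one block to the start of the next, $\sqrt k$ grows by at least $\sqrt{\theta p}/1000$. Thus $K^0,\dots,K^{q_1}$ lie within $g/4$ of a space of dimension at most $C\sqrt{q_1p/\theta}$. If $p>q_1$, this holds trivially.

For $z\le q_1$, let $F_z=1-K^{q_1-z}(1-V_{q_1})$. Then $F_z=\max\{\mathbf 1_{X_u},PF_{z+1}\}$ for $z<q_1$, and backward induction gives $F_z\le\varphi^{q_1-z}(\mathcal B_z)$. Use the approximation above, add $g/4$, and restore the two endpoints. This produces functions $F'_z$ that span at most $C\sqrt{q_1p/\theta}$ dimensions and satisfy

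$$F_z\le F'_z\le F_z+g/2,\qquad F'_0=F_0,\qquad F'_{q_1}=V_{q_1}.$$

Define $G'_z=\varphi^z(F'_z)$ for $z\le q_1$, and $G'_z=\varphi^{q_1}(G_z)$ for $z\ge q_1$. These affine changes add at most the constant function to the span, and $G'_z\ge\mathbf 1_{X_u}$. The defects are at most $g/2$ for $z<q_1$, and those of Step 3 do not increase. Hence (5.2) holds for $G'$. Moreover, $G'_0\le\varphi^{q_1}(\mathcal B_0)$, so

$$JG'_0\le\varphi^{q_1+1}(h)\le\varphi(G'_z)\qquad(z\ge q_1).$$

Step 2 applies with $\alpha'=\varphi^{q_1}(\alpha)\le1/2$ and gives $\mathcal B''$. Finally, the increments of $k\mapsto\varphi^k(\alpha)$ are nonnegative and nonincreasing, so $\delta_{T+q_1}(\mathcal B)\le2\delta_T(\mathcal B)$. ∎

For periodic jumps, the second term in (ii) vanishes, and the horizon enters the rank only through $\sqrt{\log(2T/\varepsilon)}$. Part (i) has no logarithm, and it matches Theorem 4.2.

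**Corollary 5.6.** Let $0<\theta\le1/4$ and $T\ge q+1$. Consider all closed loops and sets $X_0,X_u$ that satisfy Assumption 1 with this $\theta$, and have $q_1=q_2=q$. Let $r^*$ be the least integer such that every ACBC with $\delta_T\le1/2$ can be replaced by one of rank at most $r^*$, with $\delta_T$ increased by at most $\varepsilon$. Then

$$\frac{\varepsilon^{7/2}}{324}\min\Big\{q,\sqrt{q/\theta}\Big\}\ \le\ r^*\ \le\ \frac{CT}{\varepsilon q}\min\Big\{q,\sqrt{q/\theta}\Big\}.$$

In particular, $r^*=\Theta(\min\{q,\sqrt{q/\theta}\})$ when $\varepsilon$ is fixed and $T/q$ is bounded.

*Proof.* The upper bound follows from Theorem 5.5(i) and the trivial bound $q+1$.

For the lower bound, take (4.2) with $\sigma=0$ and $\lambda=2\theta\le1/2$. From $(p,v)$, the point $(p+2v,v)$ has mass at least $\lambda e^{-\lambda}\ge\theta$ under $P$, and at least $e^{-2\lambda}\ge\theta$ under $P^2$. So Assumption 1 holds. By Theorem 4.2(i), some ACBC has $\delta_T\le2\varepsilon$. Its replacement has $\delta_T\le3\varepsilon\le1-4\varepsilon$, and Theorem 4.2(ii) applies with $s=\sqrt{2\theta}$. ∎

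## 6. Case Study

We now give one nonlinear SHS for which the order $\sqrt q$ is necessary and sufficient, with convex initial and unsafe sets. Only the size of the initial set depends on $q$ and $\varepsilon$. The flow applies a reversible map of Hénon type at Poisson times, and the jump reverses the motion, as in a spin echo.

Let $\chi(a)=\min\{1,(3a-2)_+\}$, and define on $\mathbb R^2$

$$H(y_1,y_2)=\Big(\frac{17y_1-15\chi(y_1)}4-y_2,\ y_1\Big),\qquad Q(y_1,y_2)=(y_2,y_1).$$

Direct substitution gives $QHQ=H^{-1}$. The state is $(y,c)\in\mathbb R^2\times\mathbb R$, the sampling time is $\tau=1$, and $N$ has rate one. The dynamics are

$$\begin{aligned}&dy=(H(y)-y)\,dN_t,\qquad dc=0,\\ &f_2(y,c)=\Big(Qy,\ c+\min\{1,(2-c)_+\}+\min\{\chi(y_2),(1-|c-1|)_+\}\Big).\end{aligned} \tag{6.1}$$

All coefficients are piecewise affine and globally Lipschitz. A jump sends $c=0$ to $1$, sends $c=1$ to $2+\chi(y_2)$, and leaves every $c\ge2$ unchanged. Take

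$$w=\big\lceil\sqrt{2q/\varepsilon}\,\big\rceil,\qquad X_0=\big\{\|y\|\le\tfrac12\,6^{-w},\ c=0\big\},\qquad X_u=\{c\ge3\}.$$

**Theorem 6.1.** Consider (6.1) with $q_1=q_2=q$ and $T=2q+2$. Some ACBC of rank at most $C\sqrt q/\varepsilon$ has $\delta_T\le2\varepsilon$. Every ACBC with $\delta_T(\mathcal B)\le1-4\varepsilon$ satisfies

$$\operatorname{rank}\mathcal B\ge\operatorname{cdim}\mathcal B\ge\varepsilon^{7/2}\sqrt q/216 .$$

*Proof.* Start at $(y,0)$ with counter $z$. Let $n_1$ be the number of Poisson events before the first jump, and $n_2$ the number between the first two jumps. Just before the second jump, the planar state is $H^{n_2}QH^{n_1}y=QH^{n_1-n_2}y$. Thus the system becomes unsafe if and only if the first coordinate of $H^{n_1-n_2}y$ is at least one, and it then does so at the second jump.

The difference $n_1-n_2$ has mean $-z$ and variance at most $2q$. Therefore

$$\Pr(|n_1-n_2+z|>w)\le\varepsilon. \tag{6.2}$$

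If $\|y\|\le2/3$, then $\|H^{\pm1}y\|\le6\|y\|$. For an initial state in $X_0$, it follows that $\|H^ky\|\le1/2$ whenever $|k|\le w$. By (6.2) with $z=0$, the risk is at most $\varepsilon$. Since $X_u$ is absorbing, the probability of reaching it is an ACBC with $\alpha=\varepsilon$, $\kappa=1$ and $\gamma=0$. Assumption 1 holds with $\theta=e^{-2}$, as in Lemma 5.1(a). Theorem 5.5(i) gives the first claim.

For the second claim, set

$$R=\lceil w/\varepsilon\rceil,\qquad \ell=2R+4w+2\le6\varepsilon^{-3/2}\sqrt q,\qquad m=\lfloor q/\ell\rfloor+1,\qquad z_j=j\ell .$$

Fix $S\subseteq\{0,\dots,m-1\}$. For $k\in\mathbb Z$, let $b_k=0$ if $|k+z_j|\le R+3w+1$ for some $j\in S$, and let $b_k=1$ otherwise. Put

$$a_k=\sum_{i\in\mathbb Z}4^{-|k-i|}b_i,\qquad y^{(k)}=(a_k,a_{k-1}).$$

If $b_k=0$, then $a_k\le2/3$. If $b_k=1$, then $a_k\ge1$. Hence $\chi(a_k)=b_k$. We also have $a_{k+1}+a_{k-1}=(17a_k-15b_k)/4$, so $Hy^{(k)}=y^{(k+1)}$.

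Let $I_j=\{k\in\mathbb Z:|k+z_j|\le R+w\}$. Let $\mu_S$ be the law of $(y^{(k)},0)$ for $k$ uniform on $\{-R,\dots,R\}$. We verify the hypotheses of Lemma 4.1 with $T_0=2q+2$.

Suppose that $j\in S$. For $k\in I_j$, the sequence $b$ vanishes within distance $2w$ of both $k$ and $k-1$. Hence

$$\|y^{(k)}\|\le\tfrac23\,16^{-w}\le\tfrac12\,6^{-w},$$

so $(y^{(k)},0)\in X_0$. Start with an index uniform on $I_j$. In $z_j$ flow steps the index advances by a Poisson variable of mean $z_j$, which lies within $w$ of its mean with probability at least $1-\varepsilon$. Each index in $\{-R,\dots,R\}$ is then reached with probability at least

$$\frac{1-\varepsilon}{2R+2w+1}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac1{2R+1}.$$

This is property (a).

Suppose that $j\notin S$. By the choice of $\ell$, we have $b_k=1$, and hence $a_k\ge1$, for all $k\in I_j$. Start from $(y^{(k)},0)$ with $|k|\le R$ and counter $z_j$. By (6.2), $k+n_1-n_2\in I_j$ with probability at least $1-\varepsilon$, and the system is then unsafe after its second jump. This is property (b).

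Lemma 4.1 and $m\ge q/\ell$ complete the proof. ∎

## 7. Conclusion

We bounded the number of state functions that an augmented barrier certificate needs. No fixed number suffices as the dwell time grows, even for planar linear dynamics and arbitrary dependence on the state. For periodic jumps, counter-independent controllers, overlap $\theta\le1/4$, risk bounds at most $1/2$, fixed accuracy and a bounded number of periods, the worst-case number is of order $\min\{q,\sqrt{q/\theta}\}$.

Three questions remain open. Our bounds do not match in their dependence on $\varepsilon$ or on $T/q$. The upper bound counts state functions but does not control their polynomial degree. Finally, the lower bounds use no inputs and so apply to any class of controllers, but we do not know whether the upper bound extends to controllers that read the counter.
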